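# Sharp $\ell^p$ bounds for the residuals of a regularization method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how summability passes from the regularization parameters and the errors to the residuals in the forward-backward method of Cholamjiak, Cholamjiak and Suantai (J. Inequal. Appl. 2015:220, 2015). Let $1<p<\infty$ and assume their convergence conditions. The residuals are $p$-summable for every convex minimization problem if and only if the regularization parameters and the errors are $p$-summable. For general monotone inclusions the same assumption yields the exponent $2p$, and an example shows that no smaller exponent works. For convex problems without a smooth term we find the best constant in the underlying inequality: it is $p/(2\sqrt{p-1})$, and weighted $\ell_1$-norms are asymptotically extremal. As an application, Brézis' maximal $L^2$-regularity theorem for subgradient flows is extended to $L^p$, with the same best constant, for initial values in the domain of the subdifferential.

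**MSC:** 47H05; 47J25; 47J35; 90C25

**Keywords:** regularization method; maximal monotone operator; convex minimization problem; maximal regularity; best constant

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $L$-inverse strongly monotone, that is,
$$\langle Ax-Ay,x-y\rangle\ge L\|Ax-Ay\|^2,\qquad x,y\in C,$$
and let $B$ be maximal monotone with $D(B)\subset C$. Throughout, we assume that $\Omega=(A+B)^{-1}(0)$ is nonempty and write $J_r=(I+rB)^{-1}$.

We speak of the *convex case* when $C=H$, $A=\nabla F$ and $B=\partial G$, where $F$ is convex with $(1/L)$-Lipschitz gradient and $G$ is proper, convex and lower semicontinuous. Such a gradient is $L$-inverse strongly monotone [1], and $\Omega$ is then the set of minimizers of $\Psi=F+G$.

Given a contraction $f:C\to C$, a point $z_0\in C$, parameters $\alpha_n\in(0,1)$, $r_n>0$ and errors $e_n\in H$, the regularization method is
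$$w_n=\alpha_nf(z_n)+(1-\alpha_n)z_n,\qquad z_{n+1}=J_{r_n}(w_n-r_nAw_n+e_n),\quad n\ge0.\tag{1.1}$$
Qin *et al.* [2] proved a convergence theorem for (1.1) in which $\{\alpha_n\}$ and $\{r_n\}$ have bounded variation. Cholamjiak *et al.* [3] dispensed with that requirement.

**Theorem C** [3] *Suppose that*

(a) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(b) $0<a\le r_n\le b<2L$;

(c) $\sum\|e_n\|<\infty$ *or* $\|e_n\|/\alpha_n\to0$.

*Then the sequence* (1.1) *converges strongly to the point* $\bar x=P_\Omega f(\bar x)$.

In [3], the convex case is a corollary with the same conclusion. We ask how far this conclusion can be strengthened while the parameters remain free to oscillate, and whether convexity makes a difference. Define the *residuals* and the *perturbation sizes* by
$$\rho_n=\operatorname{dist}\bigl(0,(A+B)z_n\bigr),\qquad \delta_n=\|e_n\|+\alpha_n\|f(z_n)-z_n\|,\qquad n\ge1,$$
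and put $\delta_0=\|e_0\|+\alpha_0\|f(z_0)-z_0\|+\operatorname{dist}(z_0,\Omega)$. Under the hypotheses of Theorem C, $\delta_n=O(\alpha_n+\|e_n\|)$.

Residual rates for related methods with regular parameters are given in [4–6]. Bounds on objective values under errors appear in [7, 8], and bounded nonsummable errors are treated in [9]. An estimate of $\{\rho_n\}$ by $\{\delta_n\}$ *in the same norm* is a maximal regularity estimate. For nonlinear subgradient flows, Brézis proved such an estimate in $L^2$ by an energy identity [10, Theorem 3.6]; see also [11]. For linear equations and their discretizations, all exponents $1<p<\infty$ are available through Fourier multipliers and singular integrals [12–14]. To our knowledge, no such estimate was known for general convex functions when $p\ne2$, in either discrete or continuous time.

In this paper we prove the following for $1<p<\infty$, with
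$$K_p=\frac{p}{2\sqrt{p-1}}.$$

- In the convex case with $F=0$, a step-weighted $\ell^p$ estimate holds with constant $K_p$ (Theorem 3.1). No parameters satisfying (a) and (b) allow a smaller constant (Theorem 3.2).
- In the general convex case, under (b), the estimate holds with $K_p$ multiplied by a factor depending only on $a,b,L$ (Theorem 3.4). We do not determine the best factor. Under (a)–(c), this gives a necessary and sufficient condition for $p$-summable residuals (Corollary 3.5).
- For monotone inclusions, under (a)–(c), the exponent $p$ must be replaced by exactly $2p$ (Theorem 3.6).

Section 4 extends Brézis' theorem to $L^p$.

Our weights are built with the pool-adjacent-violators procedure [15]. Deducing $L^p$ bounds from weighted $L^2$ bounds is a classical device [16]. Nonnegative combinations of subgradient inequalities are used as in performance estimation [17], and our reversal of time is similar in spirit to the duality in [18].

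## 2 Preliminaries and lemmas

An *orbit* is a sequence $\{x_n\}\subset C$, together with inputs $\{u_n\}\subset H$, such that
$$x_{n+1}=J_{r_n}(x_n-r_nAx_n+r_nu_n).$$
For an orbit we write
$$v_n=x_{n+1}-x_n,\quad \gamma_n=u_n-\frac{v_n}{r_n},\quad \eta_n=Ax_{n+1}-Ax_n,\quad \xi_{n+1}=\gamma_n+\eta_n.$$
Then $\gamma_n-Ax_n\in Bx_{n+1}$, so $\xi_{n+1}\in(A+B)x_{n+1}$. If $x_0\in\Omega$, we set $\xi_0=0$.

The map $I-r_nA$ is nonexpansive if (b) holds or $A=0$. In either case we associate an orbit with (1.1) by setting $x_0=P_\Omega z_0$, $x_n=z_n$ for $n\ge1$, and
$$r_nu_n=(I-r_nA)w_n-(I-r_nA)x_n+e_n.$$
It satisfies
$$x_0\in\Omega,\qquad r_n\|u_n\|\le\delta_n,\qquad \rho_{n+1}\le\|\xi_{n+1}\|.\tag{2.1}$$

**Lemma 2.1** *Assume* (b) *and let $\sigma=2L/b-1$. Along an orbit, wherever the terms are defined,*
$$\|\xi_{n+1}\|\le\|u_n\|+\|v_n\|/r_n,\qquad \|v_n\|/r_n\le\|\xi_n\|+\|u_n\|,\tag{2.2}$$
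$$\|\xi_{n+1}\|^2+\tfrac\sigma2\|\eta_n\|^2\le\|\xi_n\|^2+\bigl(1+\tfrac2\sigma\bigr)\|u_n\|^2.\tag{2.3}$$
*If $(\tilde x_n,\tilde u_n)$ is a second orbit with the same steps and $y_n=x_n-\tilde x_n$, then*
$$\|y_{n+1}\|^2+\bigl(1-\tfrac b{2L}\bigr)\|v_n-\tilde v_n\|^2\le\|y_n\|^2+2b\|u_n-\tilde u_n\|\,\|y_{n+1}\|.\tag{2.4}$$

*Proof* The first inequality in (2.2) follows from the nonexpansiveness of $I-r_nA$. The second follows from that of $J_{r_n}$, since $x_n=J_{r_n}(x_n-r_nAx_n+r_n\xi_n)$.

Monotonicity of $B$ gives $\langle\gamma_n-\xi_n,u_n-\gamma_n\rangle\ge0$. Hence
$$\|\gamma_n\|^2-\|\xi_n\|^2\le2\langle\gamma_n-\xi_n,u_n\rangle-\|\gamma_n-\xi_n\|^2\le\|u_n\|^2.$$
Also $r_n\langle\eta_n,u_n-\gamma_n\rangle\ge L\|\eta_n\|^2$, so
$$\|\xi_{n+1}\|^2\le\|\gamma_n\|^2+2\langle\eta_n,u_n\rangle-\sigma\|\eta_n\|^2.$$
These two estimates imply (2.3).

Finally, (2.4) follows by combining
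$$\langle y_{n+1}-y_n+r_n(Ax_n-A\tilde x_n)-r_n(u_n-\tilde u_n),\,y_{n+1}\rangle\le0$$
with $\langle Ax_n-A\tilde x_n,y_{n+1}\rangle\ge-\|y_{n+1}-y_n\|^2/(4L)$. □

We next construct the weights. Fix $N$ and positive numbers $r_n,g_n$ for $0\le n\le N$. For sequences indexed by $\{0,\dots,N\}$, put
$$[\xi,\zeta]=\sum r_n\langle\xi_n,\zeta_n\rangle,\qquad \|\xi\|_{p,r}=\Bigl(\sum r_n\|\xi_n\|^p\Bigr)^{1/p}.$$
An interval $I$ of indices has length $|I|=\sum_Ir_n$ and average $m(I)=|I|^{-1}\sum_Ir_ng_n$.

Starting from $\mathcal P_{-1}=\emptyset$, define partitions $\mathcal P_n$ of $\{0,\dots,n\}$ as follows. Append $\{n\}$ to $\mathcal P_{n-1}$. As long as the last interval has an immediate predecessor with a strictly larger average, merge the two.

Let $I_n$ be the last interval of $\mathcal P_n$, and let $m_n=m(I_n)$. The members of $\mathcal P_{n-1}$ absorbed into $I_n$ form a family $\mathcal C_n$, possibly empty. The following properties are immediate from the construction.

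(P1) The averages are nondecreasing along $\mathcal P_n$, and $g_n\le m_n\le m(I)$ for $I\in\mathcal C_n$.

(P2) Every member of $\mathcal P_n$ is some $I_j$. Any two of the $I_j$ are nested or disjoint, and $\mathbf 1_{\{n\}}=\mathbf 1_{I_n}-\sum_{I\in\mathcal C_n}\mathbf 1_I$.

(P3) $m_n\ge m(I_{n-1}\cup\{n\})$ for $n\ge1$.

Define $h_n$ by
$$\frac{r_n}{h_n}=\frac{|I_n|}{m_n}-\sum_{I\in\mathcal C_n}\frac{|I|}{m(I)}.$$
By (P1), (P2) and induction,
$$0<h_n\le m_n,\qquad \sum_{j\in I_n}\frac{r_j}{h_j}=\frac{|I_n|}{m_n}.\tag{2.5}$$

**Lemma 2.2** *For $1<q<\infty$, we have $\|h\|_{q,r}\le(1-q^{-2})^{-1}\|g\|_{q,r}$.*

*Proof* Put $\kappa=(1-q^{-2})^{-1}$ and $\phi(\theta)=(q^{-1}+\theta)(1+\theta)^{-q}$. This function is nonincreasing on $[0,1]$, because $\phi'(\theta)=(1-q)\theta(1+\theta)^{-q-1}$. By convexity of $t\mapsto t^q$, for $0\le\theta\le1$,
$$\begin{aligned}\kappa^q(1-\theta)^q-(1+\theta)^{-q}&\ge q(1+\theta)^{1-q}\Bigl(\kappa(1-\theta)-\frac1{1+\theta}\Bigr)\\&=\kappa(1-q\theta)\phi(\theta)\ \ge\ \kappa(1-q\theta)\phi(1/q).\end{aligned}\tag{2.6}$$

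To a partition we attach the numbers $Q=\sum|I|/m(I)$ and $V=\sum|I|\,m(I)^q$. Perform the $n$th stage of the construction with $r_n$ replaced by $s\in(0,r_n]$. Denote the resulting values by $Q(s)$ and $V(s)$, and the last average by $\mu(s)\ge g_n$.

As $s\downarrow0$, $Q(s)$ and $V(s)$ tend to their values for $\mathcal P_{n-1}$. As $s$ increases, the last interval absorbs its predecessor only at a moment when their averages coincide. Such a merger changes neither $Q$ nor $V$, so both functions are continuous.

Between these finitely many moments, the last interval has length $t=t_0+s$ and weighted sum $E=E_0+sg_n$. It contributes $t^2/E$ to $Q$ and $E^qt^{1-q}$ to $V$. With $\theta=1-g_n/\mu$, we obtain
$$Q'=(1+\theta)/\mu,\qquad V'=\mu^q(1-q\theta).$$
Multiplying (2.6) by $\mu^q$ therefore gives
$$(\kappa g_n)^q-(Q')^{-q}\ge\kappa\phi(1/q)V'.$$
Since $\int_0^{r_n}Q'\,ds=r_n/h_n$, Jensen's inequality gives $\int_0^{r_n}(Q')^{-q}\,ds\ge r_nh_n^q$. Integrate over $s$ and sum over $n$. The right side telescopes to a nonnegative number, which proves the lemma. □

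Because $\max I_n=n$, the indicators $\mathbf 1_{I_n}$ form a basis of $\mathbb R^{N+1}$. Define an invertible matrix $S$ by
$$S\mathbf 1_{I_n}=m_n^{-1}\mathbf 1_{I_n}.$$
The same matrix acts on $H^{N+1}$.

**Lemma 2.3** *For every $\zeta\in H^{N+1}$,*
$$2[\zeta,S\zeta]=[gS\zeta,S\zeta]+[\zeta/h,\zeta].$$

*Proof* It suffices to check the polarized identity on $\mathbf 1_I$ and $\mathbf 1_{I'}$, where $I,I'\in\{I_0,\dots,I_N\}$. If they are disjoint, all terms vanish. If $I\subset I'$, then by (2.5) the identity reads
$$\frac{|I|}{m(I')}+\frac{|I|}{m(I)}=\frac{|I|\,m(I)}{m(I)m(I')}+\frac{|I|}{m(I)},$$
which is true. □

The next lemma is where convexity enters.

**Lemma 2.4** *Let $x_0$ minimize a proper function $\Psi:H\to(-\infty,\infty]$. For $0\le n\le N$, suppose that $x_{n+1}=x_n+r_n(u_n-\gamma_n)$ and*
$$\Psi(x_{n+1})\le\Psi(y)+\langle\gamma_n,x_{n+1}-y\rangle+\tau_n\quad\text{for all }y\in H.\tag{2.7}$$

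(i) *We have $[\gamma/h,\gamma]\le[u/g,u]+2\sum\tau_n/m_n$.*

(ii) *If all $\tau_n=0$, then $[g\gamma,\gamma]\le[h^*u,u]$, where $h^*$ is constructed like $h$ but with the indices processed in the order $N,N-1,\dots,0$.*

*Proof* For a real sequence $\chi$, define the linear functionals
$$\psi(\chi)=\sum_j\chi_j\bigl(\Psi(x_{j+1})-\Psi(x_j)\bigr),\qquad D_n(\chi)=\Bigl\langle\gamma_n,\sum_j\chi_j(x_{j+1}-x_j)\Bigr\rangle-\psi(\chi).$$
By (2.7), $D_n(\mathbf 1_I)\ge-\tau_n$ when the interval $I$ ends at $n$, and $D_n(\mathbf 1_I)\le\tau_n$ when $I$ begins at $n+1$.

If $\chi$ is nonnegative and nonincreasing, it is a nonnegative combination of indicators of intervals beginning at $0$. Since $x_0$ is a minimizer, $\psi(\chi)\ge0$ for such $\chi$. Finally, for any real matrix $R$,
$$\sum_nD_n(R\mathbf 1_{\{n\}})=[R\gamma,u-\gamma]-\psi(R\mathbf 1).\tag{2.8}$$

(i) By (P2),
$$S\mathbf 1_{\{n\}}=m_n^{-1}\mathbf 1_{I_n}-\sum_{I\in\mathcal C_n}m(I)^{-1}\mathbf 1_I.$$
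This sequence vanishes outside $I_n$. By (P1), it is nonnegative and nondecreasing on $I_n$, with last value $1/m_n$. It is thus a nonnegative combination of indicators of intervals ending at $n$, with total weight $1/m_n$. Hence $D_n(S\mathbf 1_{\{n\}})\ge-\tau_n/m_n$.

Moreover, $S\mathbf 1=\sum_{I\in\mathcal P_N}m(I)^{-1}\mathbf 1_I$ is positive and nonincreasing. So (2.8) gives $[S\gamma,\gamma]\le[S\gamma,u]+\sum\tau_n/m_n$. Now apply Lemma 2.3 to $\gamma$ and use
$$2[S\gamma,u]\le[gS\gamma,S\gamma]+[u/g,u].$$

(ii) Let $I_n,m_n,\mathcal C_n,S$ now refer to the reversed construction, so that $\min I_n=n$. Then
$$S^{-1}\mathbf 1_{\{n\}}=m_n\mathbf 1_{\{n\}}-\sum_{I\in\mathcal C_n}\bigl(m(I)-m_n\bigr)\mathbf 1_I.$$
By (P1), the subtracted sum is nonnegative and nonincreasing on $\{n+1,\dots,N\}$. It is a nonnegative combination of indicators of intervals beginning at $n+1$, so $D_n(S^{-1}\mathbf 1_{\{n\}})\ge0$.

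The sequence $S^{-1}\mathbf 1$ is positive and nonincreasing. Thus (2.8) gives $[\zeta,\gamma]\le[\zeta,u]$ for $\zeta=S^{-1}\gamma$. By Lemma 2.3,
$$[g\gamma,\gamma]+[\zeta/h^*,\zeta]=2[\zeta,\gamma]\le2[\zeta,u]\le[\zeta/h^*,\zeta]+[h^*u,u].\qquad\square$$

## 3 Main results

We begin with the exact inequality. It needs none of the conditions (a)–(c).

**Theorem 3.1** *In the convex case with $F=0$, let $r_n>0$ be arbitrary and let $1<p<\infty$. Then, for every $N$, the sequence* (1.1) *satisfies*
$$\Bigl(\sum_{n=0}^Nr_n\rho_{n+1}^p\Bigr)^{1/p}\le K_p\Bigl(\sum_{n=0}^Nr_n(\delta_n/r_n)^p\Bigr)^{1/p}.\tag{3.1}$$

*Proof* Here $\gamma_n=\xi_{n+1}\in\partial G(x_{n+1})$, so (2.7) holds with $\tau_n=0$. By (2.1), it is enough to prove that
$$\|\gamma\|_{p,r}\le K_p\|u\|_{p,r}\tag{3.2}$$
for every orbit starting in $\Omega$.

For $p=2$, take $g\equiv1$ in Lemma 2.4(i); then $h\equiv1$. For $p\ne2$, put $q=p/|p-2|$, so that $(1-q^{-2})^{-1}=K_p^2$. Let $\varepsilon>0$.

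If $p<2$, take $g_n=(\|u_n\|+\varepsilon)^{2-p}$. Hölder's inequality and Lemmas 2.2 and 2.4(i) give
$$\|\gamma\|_{p,r}^2\le\|h\|_{q,r}[\gamma/h,\gamma]\le K_p^2\|g\|_{q,r}\|u\|_{p,r}^p.$$
As $\varepsilon\to0$, $\|g\|_{q,r}\to\|u\|_{p,r}^{2-p}$, and (3.2) follows.

If $p>2$, take $g_n=(\|\gamma_n\|+\varepsilon)^{p-2}$. Lemmas 2.2 and 2.4(ii) give
$$\|\gamma\|_{p,r}^p\le[g\gamma,\gamma]\le\|h^*\|_{q,r}\|u\|_{p,r}^2\le K_p^2\|g\|_{q,r}\|u\|_{p,r}^2.$$
As $\varepsilon\to0$, $\|g\|_{q,r}\to\|\gamma\|_{p,r}^{p-2}$, and (3.2) follows again. □

The matching lower bound uses soft thresholding, the resolvent that appears in [3, Example 4.4].

**Theorem 3.2** *Let $1<p<\infty$ and $K<K_p$, and let $\{\alpha_n\},\{r_n\}$ be any sequences satisfying* (a) *and* (b). *There are a dimension $d$, a function $G(x)=\sum_{j=1}^dc_j|x^j|$ on $\mathbb R^d$ with $c_j>0$, and finitely supported errors with the following property. For $F=0$, $f=0$ and $z_0=0$, inequality* (3.1) *with $K$ in place of $K_p$ fails for all large $N$.*

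*Proof* *Step 1: a curve.* We construct $G$ and an absolutely continuous curve $X:[0,T]\to[0,\infty)^d$ with $X(0)=X(T)=0$ such that
$$\|\Xi\|_{L^p}>K\|U\|_{L^p},\qquad U=X'+\Xi\in L^p.\tag{3.3}$$
Here $\Xi^j=c_j\mathbf 1_{\{X^j>0\}}$, so $\Xi(t)$ is the element of least norm in $\partial G(X(t))$.

For $p=2$, take $d=c_1=T=1$ and let $X$ be a small positive multiple of $t(1-t)$.

For $p\ne2$, let $\beta=2/p-1$ and $\Lambda>1$. Put $T_j=\Lambda^j$, $c_j=T_j^{-1/p}$ and $T=T_d$. Define
$$Y^j(t)=c_j\bigl|T_j^\beta t^{1-\beta}-t\bigr|\quad(0\le t\le T_j),\qquad Y^j(t)=0\quad(t>T_j).$$
Set $X(t)=Y(t)$ if $p<2$, and $X(t)=Y(T-t)$ if $p>2$. In both cases, as functions of the argument $t$ of $Y$,
$$\Xi^j=c_j\mathbf 1_{(0,T_j)},\qquad U^j=c_j(1-\beta)(T_j/t)^\beta\,\mathbf 1_{(0,T_j)}.$$
For $T_{i-1}<t<T_i$ and $1\le i\le d$, summing geometric series gives
$$\|\Xi\|^2=\frac{1-\Lambda^{-(1+\beta)(d-i+1)}}{1-\Lambda^{-1-\beta}}\,T_i^{-2/p},\qquad \|U\|^2\le\frac{\Lambda^2(1-\beta)^2}{1-\Lambda^{\beta-1}}\,T_i^{-2/p}.\tag{3.4}$$
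Since $\beta p<1$, the integral $\int_0^1\|U\|^p\,dt$ is bounded independently of $d$. Also $(T_i-T_{i-1})/T_i$ does not depend on $i$. Therefore
$$\liminf_{d\to\infty}\frac{\|\Xi\|_{L^p}^2}{\|U\|_{L^p}^2}\ge\frac{1-\Lambda^{\beta-1}}{\Lambda^2(1-\beta)^2(1-\Lambda^{-1-\beta})}.$$
As $\Lambda\downarrow1$, the right side tends to $1/(1-\beta^2)=K_p^2$. This proves (3.3) for suitable $\Lambda$ and $d$.

*Step 2: sampling.* Extend $X$ and $\Xi$ by zero. Given $\varepsilon>0$, choose $n_0$ with $\alpha_n\le\varepsilon^2$ for $n\ge n_0$. Let $t_n=0$ for $n\le n_0$, and $t_{n+1}=t_n+\varepsilon r_n$ for $n\ge n_0$. Put
$$z_n=X(t_n)/\varepsilon,\qquad e_n=z_{n+1}+r_n\Xi(t_{n+1})-(1-\alpha_n)z_n.$$
Since $\partial G(x/\varepsilon)=\partial G(x)$, these sequences satisfy (1.1), and $\rho_n=\|\Xi(t_n)\|$.

Both $e_n$ and $\delta_n$ vanish unless $n\ge n_0$ and $t_n<T$. For those finitely many $n$,
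$$\frac{\delta_n}{r_n}\le\Bigl\|\frac{X(t_{n+1})-X(t_n)}{t_{n+1}-t_n}+\Xi(t_{n+1})\Bigr\|+\frac{2\varepsilon}a\max\|X\|.$$
As $\varepsilon\to0$, the step functions formed from the difference quotients converge to $X'$ in $L^p$. Those formed from $\Xi(t_{n+1})$ converge to the step function $\Xi$ in $L^p$. Hence
$$\varepsilon\sum_nr_n\rho_{n+1}^p\to\|\Xi\|_{L^p}^p,\qquad \limsup_{\varepsilon\to0}\ \varepsilon\sum_nr_n(\delta_n/r_n)^p\le\|U\|_{L^p}^p.$$
By (3.3), a sufficiently small $\varepsilon$ completes the proof. □

**Remark 3.3** No finite constant works in (3.1) for $p=1$. Take the curves above with $\Lambda=2$ and $\beta$ close to $1$. By (3.4), $\|U\|\le O(\sqrt{1-\beta})\,\|\Xi\|$ on $(1,T)$. As $d\to\infty$, $\int_1^T\|\Xi\|\,dt\to\infty$ while $\int_0^1\|U\|\,dt$ stays bounded. Thus $\|\Xi\|_{L^1}/\|U\|_{L^1}$ can be arbitrarily large, and Step 2 applies in $L^1$.

We now allow a smooth term and the full range of steps in (b).

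**Theorem 3.4** *In the convex case, assume* (b). *There is a constant $M=M(a,b,L)$ such that, for all $N$, $1<p<\infty$ and $\lambda>0$,*
$$\Bigl(\sum_{n=0}^N\rho_{n+1}^p\Bigr)^{1/p}\le MK_p\Bigl(\sum_{n=0}^N\delta_n^p\Bigr)^{1/p},\qquad \#\{0\le n\le N:\rho_{n+1}>\lambda\}\le\frac M\lambda\sum_{n=0}^N\delta_n.$$

*Proof* We use the orbit in (2.1). The letter $M$ denotes constants depending only on $a,b,L$.

*Case $p\ge2$.* Fix $\lambda\ge0$, and let $I=\{i,\dots,j\}$ be a maximal interval in $\{0\le n\le N:\|\xi_{n+1}\|>\lambda\}$. Then $\|\xi_i\|\le\lambda<\|\xi_{j+1}\|$, so summing (2.3) gives
$$\sum_I\|\eta_n\|^2\le M\sum_I\|u_n\|^2.$$
Since $\xi_n\in\partial\Psi(x_n)$,
$$-\lambda\sum_I\|v_n\|\le\Psi(x_{j+1})-\Psi(x_i)\le\sum_I\langle\xi_{n+1},v_n\rangle.$$
On the other hand, the identity $\xi_{n+1}+v_n/r_n=u_n+\eta_n$ implies
$$2\langle\xi_{n+1},v_n\rangle+2\lambda\|v_n\|\le r_n\bigl(\|u_n+\eta_n\|^2-\|\xi_{n+1}\|^2+\lambda^2\bigr).$$
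Combining these estimates and summing over all such $I$, we get
$$\sum_{\|\xi_{n+1}\|>\lambda}\bigl(\|\xi_{n+1}\|^2-\lambda^2\bigr)\le M\sum_{\|\xi_{n+1}\|>\lambda}\|u_n\|^2.$$
Taking $\lambda=0$ settles $p=2$. For $p>2$, integrate against $(p-2)\lambda^{p-3}\,d\lambda$ to obtain
$$\frac2p\sum\|\xi_{n+1}\|^p\le M\sum\|\xi_{n+1}\|^{p-2}\|u_n\|^2.$$
Hölder's inequality and $p\le4K_p^2$ finish this case.

*Case $1\le p<2$.* Convexity of $F$ gives
$$F(x_{n+1})-F(y)\le\langle\nabla F(x_{n+1}),v_n\rangle+\langle\nabla F(x_n),x_n-y\rangle.$$
Together with $\gamma_n-\nabla F(x_n)\in\partial G(x_{n+1})$, this yields (2.7) with $\tau_n=\langle\eta_n,v_n\rangle$.

To absorb these terms we choose a weight that decreases slowly. For $\varepsilon>0$ and $0<\vartheta\le a/(2b)$, put
$$g_n=\varepsilon+\max_{j\le n}(1-\vartheta)^{n-j}\|u_j\|^{2-p}.$$
Then $g_n\ge(1-\vartheta)g_{n-1}$. If $I_{n-1}$ has $l$ elements, it follows that $g_n\ge(1-l\vartheta)m_{n-1}$, while $|I_{n-1}|\ge la$. By (P3), $m_n\ge(1-b\vartheta/a)m_{n-1}$, and so
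$$\frac1{m_n}-\frac1{m_{n-1}}\le\frac{2b\vartheta}{a\,m_{n-1}}.\tag{3.5}$$

Let $\Gamma=\sum\|\gamma_n\|^2/m_n$ and $W=\sum\|u_n\|^2/g_n$. By (2.2) and $m_n\ge g_n$,
$$\sum\frac{\|v_n\|^2+\|\xi_{n+1}\|^2}{m_n}\le M(\Gamma+W).$$
Divide (2.3) by $m_n$ and sum by parts. Using $\xi_0=0$ and (3.5), we find
$$\sum\frac{\|\eta_n\|^2}{m_n}\le M(\vartheta\Gamma+W).$$
Since $2\tau_n\le\vartheta^{-1/2}\|\eta_n\|^2+\vartheta^{1/2}\|v_n\|^2$, Lemma 2.4(i) and $h_n\le m_n$ give
$$a\Gamma\le[\gamma/h,\gamma]\le M\bigl(\vartheta^{1/2}\Gamma+\vartheta^{-1/2}W\bigr),$$
with $M$ independent of $\vartheta$. Fix $\vartheta=\vartheta(a,b,L)$ so that $M\vartheta^{1/2}\le a/2$. Then
$$a\Gamma\le[\gamma/h,\gamma]\le MW\le M\sum\|u_n\|^p.\tag{3.6}$$
For $q=p/(2-p)\ge1$, we also have
$$\lim_{\varepsilon\to0}\sum g_n^q\le\vartheta^{-1}\sum\|u_n\|^p.\tag{3.7}$$

If $p>1$, Hölder's inequality and Lemma 2.2 give $\|\gamma\|_{p,r}^2\le K_p^2\|g\|_{q,r}[\gamma/h,\gamma]$. By (3.6) and (3.7), $\|\gamma\|_{p,r}\le MK_p\|u\|_{p,r}$. The first assertion follows, since (2.2) implies $\rho_{n+1}\le\|\gamma_n\|+2\|u_n\|$.

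Let $p=1$. The maximal intervals among the $I_n$ with $m_n>\lambda$ are disjoint, so at most $(a\lambda)^{-1}\sum r_ng_n$ indices satisfy $m_n>\lambda$. At most $\Gamma/\lambda$ indices satisfy $m_n\le\lambda<\|\gamma_n\|$, and at most $\lambda^{-1}\sum\|u_n\|$ satisfy $\|u_n\|>\lambda$. At every other index, $\rho_{n+1}\le3\lambda$. Now (3.6) and (3.7) give the second assertion. □

**Corollary 3.5** *Let $H\ne\{0\}$ and $1<p<\infty$, and fix sequences satisfying* (a)–(c). *In the convex case, $\sum\rho_n^p<\infty$ holds for all choices of $F,G,f,z_0$ if and only if*
$$\sum_n\bigl(\alpha_n^p+\|e_n\|^p\bigr)<\infty.\tag{3.8}$$

*Proof* Sufficiency follows from Theorems C and 3.4. For necessity, take $F=0$, $G=\frac12\|\cdot\|^2$ and $f\equiv y$. Then $\rho_n=\|z_n\|$, so
$$\alpha_ny+e_n=(1+r_n)z_{n+1}-(1-\alpha_n)z_n$$
is $p$-summable. Take first $y=0$ and then $y\neq0$. □

In the full generality of Theorem C, the exponent doubles.

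**Theorem 3.6** *Let $1<p<\infty$.*

(i) *Under* (a)–(c) *and* (3.8), *we have $\sum\rho_n^{2p}<\infty$.*

(ii) *There is an instance in a separable Hilbert space satisfying* (a)–(c) *and* (3.8) *for which $\sum\rho_n^s=\infty$ whenever $0<s<2p$. In it, $A=0$, $B$ is bounded and linear, $r_n\equiv1$, and $\{\alpha_n\}$ is nonincreasing.*

*Proof* (i) The orbit in (2.1) is bounded by Theorem C, and $\sum\|u_n\|^p<\infty$. Extend it to $n<0$ by $x_n=x_0$, $u_n=0$ and $r_n=a$. We split the inputs by size, as in Marcinkiewicz interpolation. Constants may now depend on the orbit, but not on the integers $l\ge1$ and $i\ge0$.

On $(i-1)l\le n<(i+1)l$, let $\tilde u_n=u_n$ if $\|u_n\|\le1/l$, and $\tilde u_n=0$ otherwise. Let $\tilde x_n$ be the corresponding orbit starting from $\tilde x_{(i-1)l}=x_{(i-1)l}$. Since $\sum\|\tilde u_n\|\le2$ and exact steps are nonexpansive, $\|\tilde x_n-x_0\|\le M$.

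Comparing with the constant orbit $x_0$ in (2.4) gives $\sum\|\tilde v_n\|^2\le M$. By (2.2), some $n$ with $(i-1)l\le n<il$ has $\|\tilde\xi_{n+1}\|^2\le M/l$. As $\sum\|\tilde u_n\|^2\le2/l$, (2.3) and (2.2) now yield a constant $M_0>0$ with
$$\|\tilde v_n\|\le M_0l^{-1/2}\qquad\text{for } il\le n<(i+1)l.$$

Applying (2.4) to $x_n$ and $\tilde x_n$ gives $\sum\|v_n-\tilde v_n\|^2\le M\sum\|u_n-\tilde u_n\|$ on the window. Summing over $i$, we obtain
$$\#\{n:\|v_n\|>2M_0l^{-1/2}\}\le Ml\sum_{\|u_n\|>1/l}\|u_n\|.$$
Take $l=2^j$, multiply by $2^{-jp}$ and sum over $j\ge0$. The right side is at most a constant times $\sum\|u_n\|^p$. The left side is at least a positive constant times $\sum\min\{1,\|v_n\|^{2p}\}$. Hence $\sum\|v_n\|^{2p}<\infty$, and (2.2) proves (i).

(ii) Regard $H=\ell^2(\mathbb N_0;\mathbb C)$ as a real Hilbert space. Put
$$\beta_j=\frac{2^{-j/p}}{j+2},\qquad (Bx)^j=\mathrm i\sqrt{\beta_j}\,x^j.$$
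Then $B$ is bounded and skew, hence maximal monotone. Take $A=0$, $f=0$, $z_0=0$ and $r_n=1$.

On the block $2^j\le n+1<2^{j+1}$, let $\alpha_n=\beta_j$. Let $e_n$ be supported on coordinate $j$, with modulus $\beta_j/(j+2)$ and the same argument as $z_n^j$ (any argument if $z_n^j=0$). Conditions (a)–(c) and (3.8) hold. On this block,
$$|z_{n+1}^j|=\frac{(1-\beta_j)|z_n^j|+\beta_j/(j+2)}{\sqrt{1+\beta_j}}\ge(1-2\beta_j)|z_n^j|+\frac{\beta_j}{2(j+2)}.$$
Since $2^j\beta_j\to\infty$, for large $j$ we have $|z_n^j|\ge1/(5(j+2))$ throughout the second half of the block. Its contribution to $\sum\rho_n^s$ is therefore at least
$$2^{j-1}\Bigl(\frac{\sqrt{\beta_j}}{5(j+2)}\Bigr)^s,$$
which tends to infinity when $s<2p$. □

## 4 Applications and examples

### 4.1 Subgradient flows

Let $G$ be proper, convex and lower semicontinuous on $H$, and let $0<T<\infty$. Consider
$$x'(t)+\partial G(x(t))\ni u(t)\quad\text{for a.e. }t\in(0,T),\qquad x(0)=x_0.\tag{4.1}$$
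We use two standard facts, valid for $u\in L^1(0,T;H)$ and $x_0\in D(\partial G)$; see [10, Chapter III] and [19, Chapter 4]. First, the implicit Euler approximations, with $u$ replaced by its averages over the steps, converge uniformly to the unique weak solution of (4.1). Second, an absolutely continuous weak solution satisfies (4.1) almost everywhere.

**Theorem 4.1** *Let $1<p<\infty$, $u\in L^p(0,T;H)$ and $\xi_0\in\partial G(x_0)$. Then the solution of* (4.1) *belongs to $W^{1,p}(0,T;H)$, and the subgradient $\xi=u-x'$ satisfies*
$$\|\xi-\xi_0\|_{L^p(0,T;H)}\le\frac p{2\sqrt{p-1}}\,\|u-\xi_0\|_{L^p(0,T;H)}.$$
*No smaller constant is valid for all such problems.*

*Proof* Replacing $G$ by $G-\langle\xi_0,\cdot\rangle$ and $u$ by $u-\xi_0$, we may assume $\xi_0=0$. Apply (3.2) with $r_n=T/(N+1)$ and with $u_n$ equal to the average of $u$ over the $n$th step. Let $u^N$ be the resulting step function and $x^N$ the piecewise linear interpolant of the orbit. Then
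$$\|u^N-(x^N)'\|_{L^p}\le K_p\|u^N\|_{L^p}\le K_p\|u\|_{L^p}.$$
We have $u^N\to u$ in $L^p$ and $x^N\to x$ uniformly. By reflexivity, $x\in W^{1,p}$ and $(x^N)'\rightharpoonup x'$. Weak lower semicontinuity of the norm gives the inequality. The curves in (3.3) show that the constant is optimal. □

**Example 4.2** Let $O\subset\mathbb R^d$ be bounded and open, let $1<s<\infty$, and take $H=L^2(O)$. Let $G(x)=\frac1s\int_O|\nabla x|^s$ on $W_0^{1,s}(O)\cap H$, and $G=\infty$ elsewhere. For the equation $\partial_tx-\Delta_sx=u$ with zero initial and boundary values, Theorem 4.1 gives
$$\|\Delta_sx\|_{L^p(0,T;L^2(O))}\le K_p\|u\|_{L^p(0,T;L^2(O))},\qquad1<p<\infty.$$

### 4.2 Step lengths in convex minimization

The numerical example in [3] monitors $\|z_{n+1}-z_n\|$. Under (b), nonexpansiveness gives $\|z_{n+1}-z_n\|\le b\rho_n+\delta_n$ for $n\ge1$, so our upper bounds apply to these steps as well. In particular, apply Theorem 3.4 with $p/(p-1)=\log N$ and use Hölder's inequality. In the convex case we obtain
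$$\sum_{n=1}^N\|z_{n+1}-z_n\|\le M(a,b,L)\sqrt{\log N}\,\sum_{n=0}^N\delta_n,\qquad N\ge8.\tag{4.2}$$

**Example 4.3** Take $\alpha_n=10^{-6}/(n+1)$ and $\|e_n\|=O(n^{-3})$, as in [3, Example 4.4], and let $r_n$ vary arbitrarily subject to (b). For every problem in the convex case, including every $\ell_1$-least squares problem, the residuals and the step lengths are $p$-summable for each $p>1$. By (4.2), the first $N$ steps have total length $O((\log N)^{3/2})$.
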